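# The Sharp Worst-Case Slowdown Caused by the Self-Adaptive Stepsize in Viscosity Methods for Nonexpansive Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the self-adaptive viscosity algorithm of Jailoka and Suantai [11] with the same algorithm run with a constant stepsize. Let $q>1$, and let the viscosity weights $\alpha_n$ decrease regularly (for example, $\alpha_n=1/(n+1)$ with a contraction constant at most $1/2$). For nonexpansive operators satisfying the hypotheses of [11], we prove that an error $O(\alpha_n^{1/q})$ of the constant-step iterates implies an error $O(\alpha_n^{1/(4q-2)})$ of the self-adaptive iterates. This exponent is sharp. For any such parameter sequences we construct a problem in $\ell^2$, with firmly nonexpansive operators, on which every admissible constant stepsize gives the error $O(\alpha_n^{1/q})$ from every starting point. From one starting point, the self-adaptive error is of order $\alpha_n^{1/(4q-2)}$ infinitely often, and it is never smaller than this by more than a logarithmic factor. For metric projections the sharp exponent is $1/(2q)$. For discontinuous directed operators the slowdown can be arbitrarily large.

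2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 90C25

*Keywords.* Split common fixed point problems, self-adaptive stepsize, rates of convergence, lower bounds

## 1. Introduction

The *split feasibility problem* (SFP) of Censor and Elfving [6] asks for a point of a closed convex set that a given linear operator maps into a second closed convex set. Censor and Segal [7] replaced the two sets by fixed point sets. Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator, and let $S$ and $T$ be operators on $\mathcal H_1$ and $\mathcal H_2$. The *split common fixed point problem* (SCFP) is to find a point of

$$\Gamma:=\{x\in F(S): Ax\in F(T)\}. \tag{1}$$

The SFP is the case in which $S$ and $T$ are metric projections.

The classical methods [3, 7] iterate $x\mapsto S(x-\gamma A^*(I-T)Ax)$, where the admissible range of $\gamma$ depends on $\|A\|$. López et al. [13] removed this dependence by computing the stepsize from the current residual; see also [4, 14]. Jailoka and Suantai [11] combined this rule with the viscosity method [15]:

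$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S\big(x_n-\gamma_nA^*(I-T)Ax_n\big), \tag{2}$$

$$\gamma_n:=\frac{\lambda_n\|(I-T)Ax_n\|^2}{\|A^*(I-T)Ax_n\|^2}\ \text{ if } Ax_n\notin F(T),\qquad \gamma_n:=0\ \text{ otherwise}. \tag{3}$$

For attracting quasi-nonexpansive operators with $I-S$ and $I-T$ demiclosed at $0$, they proved strong convergence to the point $x^*=P_\Gamma f(x^*)$ [11, Theorem 3.2]. They also tested (2) against its constant-step counterpart

$$z_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)S\big(z_n-\gamma A^*(I-T)Az_n\big), \tag{4}$$

and (2) needed fewer iterations in their example. One might expect this in general, since every nonzero stepsize in (3) is at least $\lambda_n/\|A\|^2$.

**Question.** If (4) converges at a given rate on some problem, how slowly can (2) converge on the same problem?

The published rates known to us do not answer this. Sabach and Shtern [17] and Lieder [12] bound the fixed point residual of anchored iterations of a nonexpansive operator, rather than the distance to $x^*$. Cegielski, Reich and Zalas [5] obtain linear convergence under regularity assumptions, without a viscosity term. The closest result is due to Barros et al. [1]. They obtain the order $\alpha_n^{\mu/(4-2\mu)}$ for Halpern iterations for best approximation, under a Hölder error bound with exponent $\mu$. For $\mu=1/q$ this is the order in our Theorem 3.3. We assume no error bound, however, and use only the rate of a single run of (4).

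Our answer is as follows. Let $q>1$, assume conditions (C1)–(C3) below, and suppose that $\|z_n-x^*\|=O(\alpha_n^{1/q})$.

| Operators $S$ and $T$ | Worst-case order of $\lVert x_n-x^*\rVert$ |
|---|---|
| metric projections | $\alpha_n^{1/(2q)}$ |
| firmly nonexpansive | $\alpha_n^{1/(4q-2)}$ |
| directed, possibly discontinuous | arbitrarily slow |

Thus, for $\alpha_n=1/(n+1)$ and firmly nonexpansive operators, the exponent of $1/\varepsilon$ in the iteration count can rise from $q$ to $4q-2$, and no further. Section 3 contains the upper bounds. Section 4 constructs the example for the exponent $1/(4q-2)$. Section 5 gives the examples for the other two classes.

## 2. Preliminaries

We use the following notation:

- $F(T)$ is the fixed point set of $T$, and $P_D$ is the metric projection onto $D$;
- $\mathbb C$ is regarded as a real Hilbert space, with imaginary unit $\mathrm i$;
- $K$ and $c$ are positive constants that may change from line to line and never depend on an iteration or block index.

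An operator $f$ is a *$\tau$-contraction with respect to $\Gamma$*, where $\tau\in[0,1)$, if $\|f(x)-f(y)\|\le\tau\|x-y\|$ for all $x\in\mathcal H_1$ and $y\in\Gamma$.

**Definition 2.1.** Let $\rho\ge0$. An operator $T$ with $F(T)\neq\emptyset$ is *$\rho$-attracting quasi-nonexpansive* ($\rho$-AQNE) if $\|Tx-y\|^2\le\|x-y\|^2-\rho\|x-Tx\|^2$ for all $x$ and all $y\in F(T)$. Equivalently,

$$\langle x-Tx,x-y\rangle\ge\tfrac{\rho+1}{2}\|x-Tx\|^2 . \tag{5}$$

A $1$-AQNE operator is called *directed*. An operator $B$ is *firmly nonexpansive* if $\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2$ for all $x,y$.

We use these standard facts [2].

- If $T$ is nonexpansive, then $I-T$ is monotone and demiclosed at $0$.
- If $B$ is firmly nonexpansive, then so is $I-B$, and $I-\eta B$ is nonexpansive for $\eta\in[0,2]$. A firmly nonexpansive operator with a fixed point is directed.
- If $M$ is continuous, monotone and everywhere defined, then $(I+M)^{-1}$ is everywhere defined and firmly nonexpansive.
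- For a nonempty closed convex set $D$, the operator $I-P_D$ is firmly nonexpansive and is the gradient of $\frac12d(\cdot,D)^2$.

When $T$ is $\rho_2$-AQNE and $f$ is a $\tau$-contraction with respect to $\Gamma$, our conditions on the parameters are:

(C1) $0<a\le\lambda_n\le b<\rho_2+1$;

(C2) $\alpha_n\in(0,\frac12]$, $\alpha_n\to0$, and $0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le\beta:=\min\{1,2(1-\tau)\}$;

(C3) $0<\gamma<(\rho_2+1)/\|A\|^2$.

Condition (C1) is that of [11]. Condition (C2) is stronger than the condition on $\alpha_n$ there. It holds for the choice $\alpha_n=1/(n+3)$, $\tau=1/2$ of [11, Example 6.1]. It also holds for $\alpha_n=(n+k)^{-s}$ with $0<s<1$ and $k$ large. It implies

$$1\ge\frac{\alpha_{n+1}}{\alpha_n}\ge\frac1{1+\beta\alpha_n}\ge1-\alpha_n,\qquad \prod_{k=1}^{n-1}(1-\alpha_k)\le\frac{\alpha_n}{\alpha_1}. \tag{6}$$

We divide $\mathbb N$ into blocks. Put $N_1:=1$, $\bar\alpha_m:=\alpha_{N_m}$, $N_{m+1}:=N_m+\lceil1/\bar\alpha_m\rceil$ and $W_m:=\{N_m,\dots,N_{m+1}-1\}$. Since $1/\alpha_k$ grows by at most $1$ per step,

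$$\tfrac12\bar\alpha_m\le\alpha_k\le\bar\alpha_m\ \ (k\in W_m),\qquad 1\le|W_m|\bar\alpha_m\le\tfrac32,\qquad \tfrac12\le\sum_{k\in W_m}\alpha_k\le\tfrac32,\qquad \bar\alpha_{m+1}\ge\tfrac25\bar\alpha_m. \tag{7}$$

**Lemma 2.2.** *Assume (C2). Let $\nu\in(0,1)$ and $t_n\ge0$.*

(i) *Suppose that $t_{n+1}\le(1-\kappa_n)t_n+K\kappa_n\alpha_n^\nu$ and $\beta\alpha_n\le\kappa_n\le1$ for $n\ge n_0$. Then $t_n\le K'\alpha_n^\nu$ for $n\ge n_0$, where $K':=\max\{K/(1-\nu),\,t_{n_0}\alpha_{n_0}^{-\nu}\}$.*

(ii) *Suppose that $t_1\le1$ and $t_{n+1}\le t_n-ct_n^{1/\nu}+\alpha_n$ for all $n$. Then $t_n\le K'\alpha_n^\nu$ for all $n$, where $K'$ depends only on $c,\nu,\alpha_1$.*

*Proof.* (i) If $t_n\le K'\alpha_n^\nu$, then by (6),
$$t_{n+1}\le K'\alpha_n^\nu(1-\nu\kappa_n)\le K'\alpha_n^\nu(1+\beta\alpha_n)^{-\nu}\le K'\alpha_{n+1}^\nu .$$

(ii) Young's inequality gives $\alpha_n^{1-\nu}t_n\le ct_n^{1/\nu}+K\alpha_n$. Hence (i) applies with $\kappa_n=\alpha_n^{1-\nu}$ and $n_0=1$. $\square$

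## 3. An Upper Bound for the Self-Adaptive Algorithm

Throughout this section we assume:

**(H)** $S$ and $T$ are nonexpansive, $S$ is $\rho_1$-AQNE with $\rho_1>0$, and $T$ is $\rho_2$-AQNE with $\rho_2\ge0$. Moreover $\Gamma\ne\emptyset$, $f$ is a $\tau$-contraction with respect to $\Gamma$, and (C1)–(C3) hold.

The starting points $x_1$ and $z_1$ are arbitrary. Constants may depend on them, on the problem and on the parameters. After translating $\mathcal H_1$ by $x^*$ and $\mathcal H_2$ by $Ax^*$, we may assume that $x^*=0$. Put $u:=f(0)$ and

$$r_n:=(I-T)Ax_n,\qquad y_n:=x_n-\gamma_nA^*r_n,\qquad p_n:=Sy_n,\qquad D_n:=\|x_n\|^2-\|p_n\|^2 .$$

Define $\hat r_k,\hat y_k,\hat p_k,\hat D_k$ in the same way from $z_k$ and $\gamma$. Let $\chi:=0$ if $S$ and $T$ are both metric projections, and $\chi:=1$ otherwise.

Our first lemma relates one step of (2) to one step of (4).

**Lemma 3.1.** *For all $n$ and $k$ we have $D_n\ge0$, $\hat D_k\ge0$, $\|x_n-p_n\|^2\le KD_n$, and*

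$$\langle z_k-\hat p_k,x_n\rangle\le K\big(D_n+\hat D_k+\chi\|z_k\|\sqrt{D_n}\big). \tag{8}$$

*Proof.* We omit the indices of the vectors and of $D,\hat D$. Let $\vartheta:=\max\{b,\gamma\|A\|^2\}/(\rho_2+1)<1$. If $r\neq0$, then $A^*r\ne0$ by (5), and $\gamma_n\ge a/\|A\|^2$. By (3) and (5),

$$\|x-y\|^2=\gamma_n^2\|A^*r\|^2\le\vartheta(\rho_2+1)\gamma_n\|r\|^2\le2\vartheta\gamma_n\langle r,Ax\rangle .$$

Consequently,

$$\|x\|^2-\|y\|^2\ge2(1-\vartheta)\gamma_n\langle r,Ax\rangle .$$

Also,

$$\|y\|^2-\|p\|^2=2\langle y-p,y\rangle-\|y-p\|^2\ge\rho_1\|y-p\|^2 .$$

Hence $\|p\|\le\|y\|\le\|x\|$, and each of the numbers

$$\langle r,Ax\rangle,\quad\|r\|^2,\quad\|x-y\|^2,\quad\langle y-p,y\rangle,\quad\|y-p\|^2$$

lies in $[0,KD]$. This remains true when $r=0$. The same computation gives the corresponding bounds for $z,\hat r,\hat y,\hat p,\hat D$. It remains to prove (8). We have

$$\langle z-\hat p,x\rangle=\gamma\langle\hat r,Ax\rangle+\langle\hat y-\hat p,y\rangle+\langle\hat y-\hat p,x-y\rangle ,$$

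and the last term is at most $K(D+\hat D)$. Since $I-T$ and $I-S$ are monotone,

$$\langle\hat r,Ax\rangle\le\langle r,Ax\rangle+\langle\hat r,Az\rangle-\langle r,Az\rangle,$$
$$\langle\hat y-\hat p,y\rangle\le\langle y-p,y\rangle+\langle\hat y-\hat p,\hat y\rangle-\langle y-p,\hat y\rangle .$$

Both right-hand sides are at most $K(D+\hat D+\|z\|\sqrt D)$.

If $S$ and $T$ are projections, we use $\langle\hat r,TAx-TAz\rangle\le0$ and $\langle\hat y-\hat p,p-\hat p\rangle\le0$ instead. These give

$$\langle\hat r,Ax\rangle\le\langle\hat r,Az\rangle+\langle\hat r,r\rangle,\qquad \langle\hat y-\hat p,y\rangle\le\langle\hat y-\hat p,\hat y\rangle+\langle\hat y-\hat p,y-p\rangle ,$$

where both right-hand sides are at most $K(D+\hat D)$. $\square$

Since $\|x_{n+1}\|\le\alpha_n(\|u\|+\tau\|x_n\|)+(1-\alpha_n)\|x_n\|$, the sequence $\{x_n\}$ is bounded, and so is $\{z_n\}$. Put $\varepsilon_m:=\sup_{k\ge N_m}\|z_k\|$.

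The next proof turns the accuracy of (4) into a variational inequality. This is in the spirit of the converse results of regularization theory [9].

**Lemma 3.2.** *There are constants $K_0$ and $K$ such that, whenever $K_0\alpha_n\le\bar\alpha_m$,*

$$\|x_{n+1}\|^2\le(1-\beta\alpha_n)\|x_n\|^2+K\alpha_n\Big(\varepsilon_m+\alpha_n+\chi\,\frac{\alpha_n\varepsilon_m^2}{\bar\alpha_m^2}\Big). \tag{9}$$

*Proof.* For $k\in W_m$ we have $z_{k+1}-\hat p_k=\alpha_k(u+h_k)$, where $h_k:=f(z_k)-u-\hat p_k$ satisfies $\|h_k\|\le2\varepsilon_m$. Telescoping and (7) give

$$\Big\|\sum_{k\in W_m}(z_k-\hat p_k)-\Big(\sum_{k\in W_m}\alpha_k\Big)u\Big\|\le5\varepsilon_m$$

and

$$\sum_{k\in W_m}\hat D_k\le\varepsilon_m^2+\sum_{k\in W_m}\big(\|z_{k+1}\|^2-\|\hat p_k\|^2\big)\le\varepsilon_m^2+3\varepsilon_m(\|u\|+2\varepsilon_m)\le K\varepsilon_m .$$

Summing (8) over $k\in W_m$ and using (7) again, we obtain, for all $n$ and $m$,

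$$\langle u,x_n\rangle\le K_1\Big(\varepsilon_m+\frac{D_n+\chi\varepsilon_m\sqrt{D_n}}{\bar\alpha_m}\Big). \tag{10}$$

Now $x_{n+1}=p_n+\alpha_n(f(x_n)-p_n)$, and Lemma 3.1 gives

$$\langle f(x_n),p_n\rangle\le\tau\|x_n\|^2+\langle u,x_n\rangle+K\sqrt{D_n}.$$

Therefore

$$\|x_{n+1}\|^2\le\big(1-2(1-\tau)\alpha_n\big)\|x_n\|^2-(1-2\alpha_n)D_n+2\alpha_n\langle u,x_n\rangle+K\alpha_n\sqrt{D_n}+K\alpha_n^2 .$$

Take $K_0:=\max\{2,8K_1\}$ and insert (10). If $K_0\alpha_n\le\bar\alpha_m$, the total coefficient of $D_n$ is at most $-\frac14$. The coefficient of $\sqrt{D_n}$ is at most $s:=K\alpha_n(1+\chi\varepsilon_m/\bar\alpha_m)$. Since $s\sqrt{D_n}-\frac14D_n\le s^2$, we get (9). $\square$

We can now prove the upper bounds.

**Theorem 3.3.** *Assume (H), and let $q>1$. Suppose that one sequence generated by (4) satisfies $\|z_n-x^*\|=O(\alpha_n^{1/q})$. Then every sequence generated by (2)–(3) satisfies*

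$$\|x_n-x^*\|=O\big(\alpha_n^{1/(4q-2)}\big).$$

*If $S$ and $T$ are metric projections, then $\|x_n-x^*\|=O(\alpha_n^{1/(2q)})$.*

*Proof.* We have $\varepsilon_m\le K\bar\alpha_m^{1/q}$. By (7), for each $s\in(0,\alpha_1]$ there is an $m$ with $s\le\bar\alpha_m\le3s$.

For large $n$, take $s:=\alpha_n^{q/(2q-1)}$. Then $s\ge K_0\alpha_n$, because $q>1$. The bracket in (9) is at most

$$K\big(s^{1/q}+\alpha_n+\alpha_ns^{2/q-2}\big)\le K\alpha_n^{1/(2q-1)} .$$

Lemma 2.2(i), with $\kappa_n=\beta\alpha_n$, gives $\|x_n\|^2=O(\alpha_n^{1/(2q-1)})$.

If $\chi=0$, take $s:=K_0\alpha_n$. The bracket is then at most $K\alpha_n^{1/q}$, and the same lemma gives $\|x_n\|^2=O(\alpha_n^{1/q})$. $\square$

## 4. Sharpness for Firmly Nonexpansive Operators

In Sections 4 and 5 the contraction $f$ is constant, as in Halpern's method [10]. We fix $q>1$ and arbitrary sequences $\{\lambda_n\}$ and $\{\alpha_n\}$ satisfying (C1) and (C2) with $\rho_2=1$ and $\beta=1$. All examples have $\|A\|=1$, so (C3) reads $0<\gamma<2$.

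The construction has two parts. An auxiliary convex constraint makes (3) produce stepsizes of our choice, and it converts past residuals into error. A slow planar rotation is then brought into resonance by these stepsizes, which makes its residuals large.

### 4.1. Prescribing the Stepsizes

Let $E$ be a real Hilbert space, $C\subset E$ a closed subspace, and $u_0\in C$ a unit vector. Let $B:E\to E$ be firmly nonexpansive with $C\cap B^{-1}(0)=\{0\}$. For $\eta_n\in(0,1)$, consider

$$\xi_1=u_0,\qquad \xi_{n+1}=\alpha_nu_0+(1-\alpha_n)P_C(\xi_n-\eta_nB\xi_n). \tag{11}$$

By induction, $\xi_n\in C$ and $\|\xi_n\|\le1$.

Put $\theta:=a/128$ and $\sigma:=\theta\sqrt{a/8}$. Given a closed convex set $Q\subset\ell^2$ containing $0$, define on $\mathcal H_1=\mathcal H_2:=E\times\mathbb R\times\ell^2$

$$\begin{aligned}A(\xi,t,v)&:=(\sigma\xi,\sigma t,v),& S(\xi,t,v)&:=(P_C\xi,t,v),\\ T(\xi,t,v)&:=\big(\xi-\sigma B(\xi/\sigma),\,0,\,P_Qv\big),& f&\equiv(u_0,1,0).\end{aligned} \tag{12}$$

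Then $S$ and $T$ are firmly nonexpansive, $\Gamma=\{0\}\times\{0\}\times Q$, and $x^*=0$.

The set $Q$ in the next lemma exposes one new direction at each step. This device is familiar from the lower bounds of Nemirovski and Yudin [16].

**Lemma 4.1.** *Let $\eta_n\in[a/8,a/2]$ be arbitrary, and let $\{\xi_n\}$ be given by (11). There are a closed convex set $Q\ni0$ and a point $x_1$ such that the following hold for (12).*

(i) *The sequence generated by (2)–(3) satisfies $x_n\neq0$ for all $n$. Moreover, with $c$ depending only on $a$,*
$$\|x_n\|^2\ge c\sum_{k\in W_m}\|B\xi_k\|^2\qquad(m\in\mathbb N,\ n\in W_{m+1}).$$

(ii) *For every $\gamma\in(0,2)$ and every $z_1$, the sequence (4) satisfies $\|z_n\|\le\|\hat\xi_n\|+O(\alpha_n)$. Here $\{\hat\xi_n\}$ is given by (11) with the constant $\gamma\sigma^2\in(0,1)$ in place of $\eta_n$.*

*Proof.* *Step 1: the step lengths.* Let $t_1:=1$ and $t_{n+1}:=\alpha_n+(1-\alpha_n)(1-\eta_n)t_n$. Put $\varrho_n:=(\|B\xi_n\|^2+t_n^2)^{1/2}$. Then $t_n\ge\alpha_n$, and so $t_{n+1}\le2t_n$. Since $\|\xi_{n+1}-\xi_n\|\le2\alpha_n+\|B\xi_n\|$, we also have $\|B\xi_{n+1}\|\le2\|B\xi_n\|+2t_n$. Hence $\varrho_{n+1}\le4\varrho_n$.

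For $n\ge1$ define

$$s_n:=\eta_n\varrho_n\Big(\frac{\lambda_n-\eta_n}{\eta_n-\lambda_n\sigma^2}\Big)^{1/2},\qquad d_n:=\frac{\sigma^2s_n}{\eta_n}.$$

Since $a/2\le\lambda_n-\eta_n\le2$ and $\eta_n/2\le\eta_n-\lambda_n\sigma^2\le\eta_n$, we have $\frac a4\varrho_n\le s_n\le2\varrho_n$. Put $s_0:=s_1$, $d_0:=0$ and $\alpha_0:=\frac12$. Then

$$4\theta s_{n+1}\le s_n,\qquad d_n\le\theta^2s_n\qquad(n\ge0). \tag{13}$$

*Step 2: the set $Q$.* Let $\{e_n\}_{n\ge0}$ be an orthonormal basis of $\ell^2$. Choose $\varphi$ with $\sin\varphi\cos\varphi=\theta$, and put $g_n:=(\cos\varphi)e_n-(\sin\varphi)e_{n+1}$. These are unit vectors with $\langle g_n,g_{n+1}\rangle=-\theta$ and $\langle g_n,g_k\rangle=0$ for $|n-k|\ge2$.

Let $v_0:=0$ and $v_{n+1}:=(1-\alpha_n)(v_n-s_ng_n)$. Then

$$v_n=-\sum_{k=0}^{n-1}\pi_{k,n}s_kg_k,\qquad\text{where }\ \pi_{k,n}:=\prod_{l=k}^{n-1}(1-\alpha_l).$$

For $k\ge1$, (13) gives

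$$H_k:=\langle g_k,v_k\rangle=\theta(1-\alpha_{k-1})s_{k-1}\ge\tfrac\theta2s_{k-1}\ge2\theta^2s_k .$$

Define

$$Q:=\{v\in\ell^2:\ \langle g_k,v\rangle\le H_k-d_k\ \text{ for all }k\ge1\}.$$

We claim that $w_n:=v_n-d_ng_n$ belongs to $Q$ for every $n\ge0$. For $k=n$, the $k$-th constraint holds with equality.

If $n<k$, then $\langle g_k,v_n\rangle=0$. By (13),

$$\langle g_k,w_n\rangle+d_k\le\theta d_{k-1}+d_k\le\big(\theta^3+\tfrac\theta4\big)s_{k-1}\le H_k .$$

If $n>k$, then by (13),

$$\langle g_k,v_n\rangle\le\pi_{k,n}(H_k-s_k+2\theta s_{k+1})\le\pi_{k,n}\big(H_k-\tfrac12s_k\big).$$

It follows that

$$H_k-\langle g_k,v_n\rangle\ge\min\{H_k,\tfrac12s_k\}\ge2\theta^2s_k\ge d_k+\theta d_{k+1}.$$

Since $\langle g_k,w_n\rangle\le\langle g_k,v_n\rangle+\theta d_{k+1}$, the $k$-th constraint holds in this case too. This proves the claim.

In particular, $0=w_0\in Q$. For $n\ge1$, the point $w_n$ is the projection of $v_n$ onto the $n$-th half-space, which contains $Q$. Hence $v_n-P_Qv_n=d_ng_n$.

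*Step 3: the self-adaptive iterates.* Let $x_1:=(\xi_1,t_1,v_1)$, and suppose that $x_n=(\xi_n,t_n,v_n)$. Then

$$(I-T)Ax_n=(\sigma B\xi_n,\sigma t_n,d_ng_n)\ne0 .$$

By the definition of $d_n$,

$$\gamma_n=\lambda_n\frac{\sigma^2\varrho_n^2+d_n^2}{\sigma^4\varrho_n^2+d_n^2}=\frac{\eta_n}{\sigma^2},\qquad\gamma_nd_n=s_n .$$

Thus (2) gives $x_{n+1}=(\xi_{n+1},t_{n+1},v_{n+1})$. By induction this formula holds for all $n$, and $x_n\neq0$.

Let $k\in W_m$ and $n\in W_{m+1}$. Since $1-\alpha\ge4^{-\alpha}$ on $[0,\frac12]$, (7) gives $\pi_{k,n}\ge4^{-3}$. Therefore

$$\|x_n\|^2\ge\|v_n\|^2\ge(1-2\theta)\sum_{k<n}\pi_{k,n}^2s_k^2\ge c\sum_{k\in W_m}\varrho_k^2 .$$

This proves (i).

*Step 4: the constant-step iterates.* The operator $S(I-\gamma A^*(I-T)A)$ acts separately on the three factors, and it is nonexpansive on each. By (6), any two runs of (4) therefore differ by $O(\alpha_n)$. The run that starts at $(u_0,1,0)$ has the form $(\hat\xi_n,\hat t_n,0)$, where $0\le\hat t_{n+1}\le(1-\gamma\sigma^2)\hat t_n+\alpha_n$. Since $\alpha_{n+1}/\alpha_n\to1$, we get $\hat t_n=O(\alpha_n)$. This proves (ii). $\square$

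### 4.2. A Resonant Operator in the Plane

Define $\Phi:\mathbb C\to\mathbb C$ by

$$\Phi(w):=\frac{w}{\mathrm i+\psi(|w|)},\qquad\psi(s):=\sqrt{\max\{s^2-1,0\}} .$$

It is a quarter turn on the unit disc and is modified outside the disc, an idea also found in the example of Chidume and Mutangadura [8].

The map $\Phi$ is continuous, and $|\Phi(w)|=\min\{|w|,1\}$. It is also monotone. Indeed, for $\zeta=\Phi(w)$ and $\zeta'=\Phi(w')$,

$$\langle w-w',\zeta-\zeta'\rangle=\psi(|w|)\langle\zeta,\zeta-\zeta'\rangle+\psi(|w'|)\langle\zeta',\zeta'-\zeta\rangle\ge0,$$

because $\psi(|w|)>0$ implies $|\zeta|=1\ge|\zeta'|$, and likewise for $w'$.

For a nonempty set $J\subset\mathbb N$, put

$$M_J(w):=\sum_{j\in J}3^{-j}\Phi(3^{jq}w),\qquad B_J:=(I+M_J)^{-1}.$$

Then $B_J$ is firmly nonexpansive and vanishes only at $0$. Let $s>0$ and $\omega_j:=3^{-j}s^{-1/q}$. Summing two geometric series gives

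$$\sum_{j\ge1}3^{-j}\min\{1,3^{jq}s\}=s^{1/q}\sum_{j\ge1}\min\{\omega_j,\omega_j^{1-q}\}\le K_qs^{1/q}. \tag{14}$$

In particular, $|M_J(w)|\le K_q|w|^{1/q}$.

We study the planar case of (11):

$$\xi_1=1,\qquad\xi_{n+1}=\alpha_n+(1-\alpha_n)(\xi_n-\eta_nB_J\xi_n). \tag{15}$$

No constant in this subsection depends on $J$.

**Lemma 4.2.**

(i) *If $\eta_n\equiv\eta\in(0,1)$, then $|\xi_n|\le K\alpha_n^{1/q}$, where $K$ depends only on $q,\eta,\alpha_1$.*

(ii) *If $\eta_n\in[a/8,a/2]$ for all $n$, then $|\xi_n|\le K_*\alpha_n^{1/(2q-1)}$, where $K_*$ depends only on $q,a,\alpha_1$.*

*Proof.* (i) Put $w_n:=\frac{\alpha_n}{\eta(1-\alpha_n)}$ and $p_n:=w_n+M_J(w_n)$. Then $B_Jp_n=w_n$, so

$$\alpha_n+(1-\alpha_n)(p_n-\eta B_Jp_n)=(1-\alpha_n)p_n .$$

Since $I-\eta B_J$ is nonexpansive,

$$|\xi_{n+1}-(1-\alpha_n)p_n|\le(1-\alpha_n)|\xi_n-p_n|. \tag{16}$$

Define

$$y_n:=\frac{1-\alpha_n}{\alpha_n}p_n=\frac1\eta\Big(1+\sum_{j\in J}\frac{3^{j(q-1)}}{\mathrm i+\psi(3^{jq}w_n)}\Big),\qquad\Lambda_n:=|y_1|+\sum_{k=2}^n|y_k-y_{k-1}| .$$

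The curve $t\mapsto1/(\mathrm i+t)$, $t\ge\psi(s)$, has length

$$\int_{\psi(s)}^\infty\frac{dt}{1+t^2}=\arcsin\big(\min\{1,1/s\}\big)\le\frac\pi2\min\{1,1/s\}.$$

The sequence $\{w_n\}$ is nonincreasing, and $w_n\ge\alpha_n$. Hence (14) gives

$$|y_n|\le\Lambda_n\le|y_1|+\frac{\pi}{2\eta w_n}\sum_{j\ge1}3^{-j}\min\{3^{jq}w_n,1\}\le K\alpha_n^{1/q-1}.$$

Here we used that $|y_1|\le(1+K_qw_1^{1/q-1})/\eta$.

Let $\Delta_n:=|\xi_{n+1}/\alpha_n-y_n|$, so that $\Delta_1\le1/\alpha_1+|y_1|$. For $n\ge2$, let $\vartheta_n:=\alpha_{n-1}(1/\alpha_n-1)$, which lies in $(0,1]$ by (C2). By (16),

$$\Delta_n\le\Big|\vartheta_n\frac{\xi_n}{\alpha_{n-1}}-y_n\Big|\le\vartheta_n\big(\Delta_{n-1}+|y_n-y_{n-1}|\big)+(1-\vartheta_n)|y_n| .$$

By induction, $\Delta_n\le\Delta_1+\Lambda_n$. Thus $|\xi_{n+1}|\le\alpha_n(\Delta_1+2\Lambda_n)\le K\alpha_{n+1}^{1/q}$.

(ii) Let $|\xi|\le1$. Then $|B_J\xi|\le1$, and the identity $\xi=B_J\xi+M_J(B_J\xi)$ gives $|\xi|\le(1+K_q)|B_J\xi|^{1/q}$. Hence

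$$|\xi-\eta_nB_J\xi|^2\le|\xi|^2-\eta_n|B_J\xi|^2\le|\xi|^2-2c|\xi|^{2q}.$$

It follows that $|\xi_{n+1}|\le|\xi_n|-c|\xi_n|^{2q-1}+\alpha_n$. Now apply Lemma 2.2(ii). $\square$

The *level* $j_m$ of the block $W_m$ is the integer determined by

$$3^{-j_m-1}<K_*\bar\alpha_m^{1/(2q-1)}\le3^{-j_m}. \tag{17}$$

We have $j_m\to\infty$, and $0\le j_{m+1}-j_m\le1$ by (7). Thus every large integer is the level of some block.

Call $J$ *sparse* if $j'\ge2qj$ whenever $j<j'$ are elements of $J$.

**Lemma 4.3.** *There are $j_*\in\mathbb N$ and $c>0$, depending only on $q,a,\alpha_1$, with the following property. Let $J$ be sparse, and suppose that $j_m\in J$ and $j_m\ge j_*$. Then one can choose $\eta_k\in[a/8,a/2]$ for $k\in W_m$ so that, for every choice of the other $\eta_k$ in $[a/8,a/2]$, the sequence (15) satisfies*

$$\sum_{k\in W_m}|B_J\xi_k|^2\ge c\,\bar\alpha_m^{1/(2q-1)} .$$

*Proof.* Put $r:=3^{-j_m}$ and $L:=\sum_{j\in J,\,j\le j_m}3^{j(q-1)}$. By (7), (17) and Lemma 4.2(ii),

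$$1\le r^{1-q}\le L\le Kr^{1-q},\qquad\bar\alpha_m\le Kr^{2q-1},\qquad|W_m|\le Kr^{1-2q},\qquad|\xi_k|\le r\ \ (k\ge N_m). \tag{18}$$

We first show that $B_J$ is almost linear on the disc $|\xi|\le r$. For such $\xi$, let $w:=\xi/(1-\mathrm iL)$. Then $|w|\le r^q$, so the terms of $M_J(w)$ with $j\le j_m$ add up to $-\mathrm iLw$. By sparseness, the sum of the other terms has modulus at most $2r^{2q}$. Thus $|w+M_J(w)-\xi|\le2r^{2q}$. Since $B_J(w+M_J(w))=w$ and $B_J$ is nonexpansive,

$$\Big|B_J\xi-\frac{\xi}{1-\mathrm iL}\Big|\le2r^{2q}\qquad(|\xi|\le r). \tag{19}$$

Next we choose the $\eta_k$. Let $R:=\lceil2\pi L/a\rceil$. Starting at $k=N_m$, let $\delta_k$ take the value $\pi/(2R)$ for $2R$ steps and then the value $\pi/R$ for $R$ steps, and repeat this pattern. Put

$$\eta_k:=L\delta_k\in[a/8,a/2],\qquad\Theta_{N_m}:=0,\qquad\Theta_{k+1}:=\Theta_k+\delta_k\qquad(k\in W_m).$$

Thus $\Theta_k$ traverses the upper half of the circle slowly and the lower half quickly.

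We have $|(1-\mathrm iL)^{-1}-\mathrm i/L|\le L^{-2}$ and $|1-\mathrm i\delta_k-e^{-\mathrm i\delta_k}|\le\frac12\delta_k^2\le\frac12L^{-2}$. Therefore (15) and (19) give

$$\big|\xi_{k+1}-e^{-\mathrm i\delta_k}\xi_k-\alpha_k\big|\le\frac{2|\xi_k|}{L^2}+2r^{2q}+\alpha_kr\qquad(k\in W_m).$$

Multiply the expression inside the modulus by $e^{\mathrm i\Theta_{k+1}}$, sum over $W_m$, and take imaginary parts. The terms containing $\xi_k$ telescope, and (18) yields

$$\sum_{k\in W_m}\alpha_k\sin\Theta_{k+1}\le\frac2{L^2}\sum_{k\in W_m}|\xi_k|+Kr\le\frac4L\sum_{k\in W_m}|B_J\xi_k|+Kr . \tag{20}$$

In the last step we used $|\xi_k|\le2L(|B_J\xi_k|+2r^{2q})$, which follows from (19).

We now bound the left-hand side of (20) from below. Over one full period, the numbers $\sin\Theta_{k+1}$ add up to

$$\sum_{l=1}^{2R}\sin\frac{l\pi}{2R}-\sum_{l=1}^{R}\sin\frac{l\pi}{R}=\cot\frac\pi{4R}-\cot\frac\pi{2R}=\frac1{\sin(\pi/(2R))}\ge\frac{2R}\pi .$$

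In each period the nonnegative terms come first. The weights $\alpha_k$ are nonincreasing and at least $\bar\alpha_m/2$. So each full period contributes at least $\bar\alpha_mR/\pi$ to the weighted sum. A final incomplete period contributes at least $-3R\bar\alpha_m$. By (7) and (18),

$$\sum_{k\in W_m}\alpha_k\sin\Theta_{k+1}\ge\Big(\frac{|W_m|}{3R}-1\Big)\frac{\bar\alpha_mR}\pi-3R\bar\alpha_m\ge\frac1{3\pi}-Kr^q .$$

If $j_*$ is large enough, this and (20) imply $\sum_{k\in W_m}|B_J\xi_k|\ge L/40$. By the Cauchy–Schwarz inequality, (18) and (17),

$$\sum_{k\in W_m}|B_J\xi_k|^2\ge\frac{L^2}{1600\,|W_m|}\ge cr\ge c\,\bar\alpha_m^{1/(2q-1)} .\qquad\square$$

### 4.3. The Lower Bound

We combine the two constructions to obtain our main result.

**Theorem 4.4.** *Let $q>1$, and let $\{\lambda_n\}$ and $\{\alpha_n\}$ satisfy (C1) and (C2) with $\rho_2=1$ and $\beta=1$. On $\mathcal H_1=\mathcal H_2=\ell^2$ there is an SCFP with the following data: $S=I$; $T$ is firmly nonexpansive; $A$ is invertible, with $\|A\|=1$ and $\|A^{-1}\|$ depending only on $a$; $\Gamma\neq\emptyset$; and $f$ is constant. It has these two properties.*

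(i) *For every $\gamma\in(0,2)$ and every $z_1$, the sequence (4) satisfies $\|z_n-x^*\|=O(\alpha_n^{1/q})$.*

(ii) *For some $x_1$ and some $c>0$, the sequence generated by (2)–(3) satisfies*
$$\|x_n-x^*\|\ge c\,\frac{\alpha_n^{1/(4q-2)}}{\log(1/\alpha_n)}\quad\text{for all }n,$$
$$\|x_n-x^*\|\ge c\,\alpha_n^{1/(4q-2)}\quad\text{for infinitely many }n.$$

*Proof.* Let $J_0:=\{\lceil2q\rceil^k:k\ge0\}$, and let $J_l:=\{l\}$ for $l\ge1$. All these sets are sparse. Let $E=C$ be the real Hilbert space of square-summable complex sequences $\xi=(\xi^{(l)})_{l\ge0}$. Define

$$\mu_l:=\frac{\sqrt6}{\pi(l+1)},\qquad u_0:=(\mu_l)_{l\ge0},\qquad(B\xi)^{(l)}:=\mu_lB_{J_l}\big(\xi^{(l)}/\mu_l\big).$$

Then $\|u_0\|=1$, and $B$ is firmly nonexpansive and vanishes only at $0$. For any choice of $\{\eta_n\}$, the $l$-th coordinate of (11) equals $\mu_l$ times the sequence (15) with $J=J_l$.

For each $m$ with $j_m\ge j_*$, put $l_m:=0$ if $j_m\in J_0$, and $l_m:=j_m$ otherwise. Choose $\eta_k$ on $W_m$ by Lemma 4.3 with $J=J_{l_m}$. On the finitely many remaining blocks, put $\eta_k:=a/2$. Take the problem (12), with $Q$ and $x_1$ given by Lemma 4.1. Its space is separable and infinite-dimensional, so it may be identified with $\ell^2$.

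Since $\sum_l\mu_l^2=1$, assertion (i) follows from Lemma 4.1(ii) and Lemma 4.2(i).

For large $m$ and $n\in W_{m+1}$, Lemma 4.1(i) and Lemma 4.3 give

$$\|x_n\|\ge c\,\mu_{l_m}\bar\alpha_m^{1/(4q-2)}\ge\frac{c\,\alpha_n^{1/(4q-2)}}{l_m+1}.$$

By (17), $l_m+1\le j_m+1\le K\log(1/\alpha_n)$. This proves the first bound in (ii) for large $n$. Since $x_n\ne0$, it holds for all $n$ after decreasing $c$. Finally, every large element of $J_0$ is a level, so $l_m=0$ for infinitely many $m$. This proves the second bound. $\square$

**Remark 4.5.** Take $\alpha_n=1/(n+1)$ in Theorem 4.4. Algorithm (4) reaches and keeps the accuracy $\varepsilon$ after $O(\varepsilon^{-q})$ iterations. For every small $\varepsilon$, the run of (2) in (ii) needs at least $c\,(\varepsilon\log(1/\varepsilon))^{-(4q-2)}$ iterations to reach this accuracy for the first time. By Theorem 3.3, $O(\varepsilon^{-(4q-2)})$ iterations suffice.

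## 5. Other Classes of Operators

We keep the number $q$ and the sequences $\{\lambda_n\}$ and $\{\alpha_n\}$ of Theorem 4.4.

### 5.1. Split Feasibility Problems

The second bound in Theorem 3.3 is also sharp.

**Theorem 5.1.** *There is a consistent SFP on $\ell^2$, with $\|A\|=1$ and a constant $f$, such that $\|z_n-x^*\|=O(\alpha_n^{1/q})$ for all $\gamma\in(0,2)$ and all $z_1$, while for some $x_1$ we have $\|x_n-x^*\|\ge c\,\alpha_n^{1/(2q)}$ for all $n$.*

*Proof.* Let $E:=\mathbb R^2$, $C:=\mathbb R\times\{0\}$, $u_0:=(1,0)$ and $p:=(q+1)/2$. Put $Q_0:=\{(s,y):y\ge|s|^p\}$ and $B:=I-P_{Q_0}$. In (12), $S$ is then a metric projection, and $T$ is the projection onto $\sigma Q_0\times\{0\}\times Q$.

Let $G(s):=\frac12\|B(s,0)\|^2$. This function is convex and differentiable, and $P_CB(s,0)=(G'(s),0)$. For $0\le s\le2$ we have

$$(s/2)^p\le\|B(s,0)\|\le s^p .$$

The lower bound holds because each point $(s',y)\in Q_0$ has $s'\le s/2$ or $y\ge(s/2)^p$. By convexity, $G(s)/s\le G'(s)\le G(2s)/s$ for $s>0$. Hence

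$$cs^q\le G'(s)\le\min\{Ks^q,\,s\}\qquad(0\le s\le1).$$

For a constant $\eta_n\equiv\eta\in(0,1)$, the sequence (11) is $\xi_n=(s_n,0)$, where $s_n\in[0,1]$ and

$$s_{n+1}=\alpha_n+(1-\alpha_n)(s_n-\eta G'(s_n)).$$

Lemma 2.2(ii) gives $s_n=O(\alpha_n^{1/q})$.

Apply Lemma 4.1 with $\eta_n\equiv a/2$. Its part (ii) now gives the assertion on $\{z_n\}$. For the lower bound, note that $s_{k+1}-s_k\ge\alpha_k(1-s_k)-Ks_k^q$. Since $s_k\to0$, summing and using (7) gives $\sum_{k\in W_m}s_k^q\ge c$ for large $m$. By Jensen's inequality,

$$\sum_{k\in W_m}\|B\xi_k\|^2\ge c\sum_{k\in W_m}s_k^{q+1}\ge c\,|W_m|^{-1/q}\ge c\,\bar\alpha_m^{1/q}.$$

Lemma 4.1(i) completes the proof. $\square$

### 5.2. Directed Operators

Nonexpansiveness is not assumed in [11, Theorem 3.2]. The next result shows that it cannot simply be dropped from Theorem 3.3.

**Proposition 5.2.** *Let $\{\omega_n\}$ be any positive sequence tending to $0$. There is a consistent SCFP on $\mathbb R^3$ in which $S=I$, $\|A\|=1$, $f$ is constant, $T$ is directed and $I-T$ is demiclosed at $0$, with the following property. For all $\gamma\in(0,2)$ and all $z_1$ we have $\|z_n-x^*\|=O(\alpha_n)$, while for some $x_1$ we have $\|x_n-x^*\|\ge\omega_n$ for all large $n$.*

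*Proof.* After enlarging $\{\omega_n\}$ and changing finitely many terms, we may assume that it is nonincreasing and that $\sqrt{\alpha_n}\le\omega_n<1$. Let $t_1\ge1$, and put

$$t_{n+1}:=(1-\alpha_n)t_n+\alpha_n\omega_n,\qquad h_n:=\frac{\alpha_n(1-\omega_n)}{\lambda_n(1-\alpha_n)}\in\Big(0,\frac{2\alpha_n}a\Big].$$

Then $t_n\ge\omega_n$, and $t_n\to0$ because $\sum_n\alpha_n=\infty$. The inequality $h_n\le t_n/2$ holds for large $n$. We choose $t_1$ so large that it holds for all $n$.

Choose $\delta_n\in(0,ah_n]$ with $\delta_{n+1}\le\delta_n/8$, and put

$$\xi_n:=(t_n,\delta_n),\qquad h_n':=\frac1{\lambda_n}\Big(\delta_n-\frac{\delta_{n+1}}{1-\alpha_n}\Big)\in\Big(0,\frac{\delta_n}a\Big].$$

Define $B$ on $\mathbb R^2$ by $B\xi_n:=(h_n,h_n')$, and by $B\xi:=\xi$ at all other points. Since

$$\|B\xi_n\|^2\le2h_n^2\le h_nt_n\le\langle B\xi_n,\xi_n\rangle,$$

we have $\|B\xi\|^2\le\langle B\xi,\xi\rangle$ everywhere. Since $\xi_n\to0$, the function $\|B\xi\|$ is bounded away from zero outside each neighbourhood of $0$.

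Let $\sigma_0:=\sqrt a/2$. On $\mathbb R^2\times\mathbb R$ define

$$A(\xi,v):=(\sigma_0\xi,v),\qquad T(\xi,v):=\big(\xi-\sigma_0B(\xi/\sigma_0),v\big),\qquad f\equiv((1,0),0).$$

By the two properties of $B$, the operator $T$ is directed and $I-T$ is demiclosed at $0$. Moreover $\Gamma=\{0\}\times\mathbb R$ and $x^*=0$.

Start (2) at $x_1=(\xi_1,0)$. By induction, (3) gives $\gamma_n\sigma_0^2=\lambda_n$ and $x_n=(\xi_n,0)$. Hence $\|x_n\|\ge\omega_n$.

Now write the iterates of (4) as $z_n=(\zeta_n,v_n)$. By (6), $v_n=O(\alpha_n)$. With $\eta:=\gamma\sigma_0^2<a/2$, we have

$$\zeta_{n+1}=\alpha_n(1,0)+(1-\alpha_n)(\zeta_n-\eta B\zeta_n).$$

If $\zeta_n=\xi_k$, then the second coordinate of $\zeta_{n+1}$ lies in $[\delta_k/4,\delta_k)$, so $\zeta_{n+1}$ is none of the points $\xi_l$. Thus $B$ acts as the identity in at least one of any two consecutive steps. Since always $\|\zeta-\eta B\zeta\|\le\|\zeta\|$, it follows that

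$$\|\zeta_{n+2}\|\le(1-\eta)\|\zeta_n\|+2\alpha_n .$$

As $\alpha_{n+2}/\alpha_n\to1$, we conclude that $\|\zeta_n\|=O(\alpha_n)$. $\square$

## 6. Concluding Remarks

For $q>1$ and weights satisfying (C2), we have determined how much of the constant-step rate $\alpha_n^{1/q}$ can be lost by using the stepsize (3). The results relate to earlier work as follows.

- Theorem 3.3 adds a rate to [11, Theorem 3.2] for nonexpansive operators whenever the constant-step method has the rate $\alpha_n^{1/q}$. Unlike the rates in [1, 5], it requires no error bound.
- By Theorem 4.4, the advantage of (2) observed in [11, Section 6] does not hold in general, even for firmly nonexpansive operators and an invertible $A$.
- By Theorems 3.3 and 5.1, the worst loss for the SFP is strictly smaller than that for the SCFP.

The lower bounds are worst-case statements. Each example depends on the prescribed parameter sequences, and the slow behaviour is proved for one starting point. We leave open whether the exponent $1/(4q-2)$ is sharp in a fixed finite dimension, and whether the logarithm in Theorem 4.4(ii) can be removed.
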